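# Exponentially Accurate Gaussian Process Prediction Limits using Design-Based Subsampling in Analytic Increasing-Domain Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gaussian process (GP) predictors built from Latin hypercube design-based block subsamples are known to be asymptotically unbiased and to have conservative variances. These properties do not determine the coverage of prediction intervals. We construct an exactly unbiased predictor from the same subsamples, together with a sequence of corrected prediction limits. We assume that the covariance matrix is analytic in its parameters, well conditioned, and identifiable from each subsample, and that the regressors are bounded and nondegenerate. With subsamples of size $N$, and at levels bounded away from zero and one, $k$ corrections give coverage error $O(N^{-k-1})$. Taking $k$ proportional to $N$ gives error $O(e^{-cN})$. If the sites are separated, the correlations decay exponentially, and the subsamples contain the neighbors of the new input, then the limits are within $O(N^{-1/2})$ of the full-data oracle limits. In one stationary model of this class, every limit that uses $O(N)$ observations and is close to the oracle has worst-case error at least $e^{-CN}$. For the two existing subsampling methods, we prove exact unbiasedness, and show that their known-covariance versions are conservative at every level and sample size.

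*Key words and phrases:* Asymptotic expansion; Computer experiment; Coverage probability; Kriging; Latin hypercube design; Uncertainty quantification.

## 1. Introduction

A computer experiment studies a physical system by running a numerical model of it. Because each run is expensive, outputs at new inputs are usually predicted by an emulator, most often a Gaussian process (GP) model (Santner, Williams and Notz (2003)). Two difficulties arise. Fitting the model to $n$ runs takes $O(n^3)$ operations, and intervals that treat the estimated covariance as the true one do not have their nominal coverage.

Subsampling is one response to the first difficulty. Examples include the local designs of Gramacy and Apley (2015), the Latin hypercube design (LHD)-based block subsamples of Zhao, Amemiya and Hung (2018), and the method of Rios and Lee (2026). The closest work to ours is He and Hung (2022), who form two predictive distributions by averaging over LHD-based subsamples. They give a third-order expansion (their Theorem 1), asymptotic unbiasedness (Theorem 2), and an asymptotic comparison with the plug-in variance (Theorem 3). They assess coverage by simulation, in which nominal 95% intervals cover 99.88% and 97.12% of the time.

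The second difficulty is usually treated by calibration. Sjöstedt-de Luna and Young (2003) calibrate kriging intervals by the bootstrap, and Giummolè and Vidoni (2010) correct them analytically. For dependent Gaussian data, such methods reduce the coverage error from $O(n^{-1})$ to $o(n^{-1})$; see Tian, Nordman and Meeker (2022), and Rivera (2026) for misspecified covariances. Under the regularity conditions of Beran (1990), calibration gives $O(n^{-2})$, and Hall and Maiti (2006) obtain $O(n^{-3})$ in small-area models. Iterating the bootstrap can gain further powers of $n$ (Hall and Martin (1988)). All of these errors are polynomial, and all of these methods fit the full data.

In this paper, we show that subsamples of size $N$ suffice for a coverage error that is exponentially small in $N$. The main conditions are analyticity in the covariance parameters and the eigenvalue and identifiability bounds typical of increasing-domain asymptotics. No grid, replication, or Markov structure is needed. To our knowledge, the result is new even when the subsample is the whole data set. An example shows that the exponential order cannot be improved under these conditions by limits that stay close to the oracle. We also strengthen the theory for the unmodified methods of He and Hung, which helps explain the overcoverage they observed.

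Several tools are borrowed. Correcting a critical value order by order goes back to Welch (1947). We use Gaussian integration by parts (Stein (1981)), division by the gradient of a phase as in analytic stationary phase (Sjöstrand (1982)), and iteration on shrinking complex domains (Neishtadt (1984)). The step specific to kriging is to discard polylogarithmically many contrasts, which nearly decouples the estimator from the prediction error.

Section 2 describes the model and the construction, and Section 3 states the results. Examples follow in Section 4, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2. Prediction using design-based subsampling

### 2.1 Gaussian process models

Let $Y(x)=f(x)^T\beta+Z(x)$ for $x\in\mathbb R^d$, where $f(x)\in\mathbb R^p$ is known and $Z$ is a centered GP. Its covariance parameter $\phi$, which includes the variance, lies in a compact convex set $\Theta\subset\mathbb R^q$. The true value $\phi_0$ lies in a compact subset $\Theta_0$ of the interior of $\Theta$.

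We observe $y=(Y(x_1),\ldots,Y(x_n))^T$ and predict $Y_0=Y(x_0)$. Write $\Sigma(\phi)$ for the covariance matrix of $\mathbf Y=(Y_0,y^T)^T$. The benchmark is the oracle limit
$$\xi_n(\alpha)=\mu_n+s_n\Phi^{-1}(\alpha),\qquad \mu_n=E(Y_0\mid y),\quad s_n^2=\operatorname{var}(Y_0\mid y),$$
which uses all of the data and the true parameters. Here $\Phi$ is the standard normal distribution function.

For $S\subset\{1,\ldots,n\}$, let $y_S$, $X_S$, $\Sigma_S$, and $\gamma_S$ denote the responses, their regressor matrix, their covariance matrix, and their covariances with $Y_0$. The universal kriging weights are
$$\lambda_S(\phi)=a_S+K_S(K_S^T\Sigma_SK_S)^{-1}K_S^T(\gamma_S-\Sigma_Sa_S),\tag{2.1}$$
where $a_S=X_S(X_S^TX_S)^{-1}f(x_0)$ and the columns of $K_S$ are an orthonormal basis of $\ker X_S^T$. We extend $\lambda_S$ by zero outside $S$.

Throughout, $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ are the Euclidean, operator, and Frobenius norms. Transposes never involve conjugation.

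### 2.2 LHD-based subsamples and regularity conditions

Cut the input region into $m^d$ equal blocks and choose $m$ of them by a random LHD. The runs in these blocks form one subsample. Repeating this gives $S_1,\ldots,S_U$. We call the subsamples *anchored at radius $\ell$* if each has been enlarged to contain every run within distance $\ell$ of $x_0$. All probabilities are conditional on the subsamples, so any other selection rule that ignores the responses is also allowed.

Let $\tilde\phi_u$ be the maximum likelihood estimator (MLE) over $\Theta$ from $S_u$. Ties between optimizers are always broken lexicographically. Put $\tilde\mu_u=\lambda_{S_u}(\tilde\phi_u)^Ty$ and $\tilde\sigma_u^2=\operatorname{var}_{\tilde\phi_u}(Y_0\mid y_{S_u})$. The direct density and normal approximation methods of He and Hung (2022) have distribution functions
$$F_1(t)=\frac1U\sum_u\Phi\Big(\frac{t-\tilde\mu_u}{\tilde\sigma_u}\Big),\qquad F_2(t)=\Phi\Big(\frac{t-\mu^*}{\sigma^*}\Big),\tag{2.2}$$
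where $\mu^*=U^{-1}\sum_u\tilde\mu_u$ and $\sigma^{*2}=U^{-1}\sum_u\tilde\sigma_u^2$.

Let $\Theta(r)$ be the set of points of $\mathbb C^q$ at maximum-norm distance less than $r$ from $\Theta$. We use the following conditions, with fixed positive constants $c_0,C_0,r_0$.

- **(A1)** $\Sigma(\phi)\succeq c_0I$ on $\Theta$, and $\Sigma$ extends holomorphically to $\Theta(r_0)$ with $\|\Sigma\|\le C_0$.
- **(A2)** Each $S=S_u$ satisfies $N\le|S|\le C_0N$ and $\|\Sigma_S(\phi)-\Sigma_S(\phi')\|_F^2\ge c_0N|\phi-\phi'|^2$ for $\phi,\phi'\in\Theta$.
- **(A3)** $|f(x_i)|\le C_0$ for $0\le i\le n$, and $X_S^TX_S\succeq c_0NI$ for each $S=S_u$.
- **(A4)** The sites $x_0,\ldots,x_n$ are at least $c_0$ apart, and $|\Sigma_{ij}(\phi)|\le C_0e^{-c_0|x_i-x_j|}$ on $\Theta$.

Analyticity concerns the parameters only, so the sample paths may be rough. Condition (A4) is not needed for the coverage of the proposed limits.

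By Cauchy's estimate, we can fix $r_1<r_0/2$ such that $\|\Sigma(\phi)-\Sigma(\phi')\|\le c_0/2$ whenever $\phi'\in\Theta$ and $\max_j|\phi_j-\phi_j'|<r_1$.

### 2.3 Construction of the prediction limits

Let $w(\vartheta)=U^{-1}\sum_u\lambda_{S_u}(\vartheta)$ and $e(\vartheta)=(1,-w(\vartheta)^T)^T$. Thus $e(\vartheta)^T\mathbf Y$ is the error of the averaged predictor at parameter $\vartheta$, and it is free of $\beta$. Fix $\alpha_0\in(0,1/2)$ and a level $\alpha\in[\alpha_0,1-\alpha_0]$. The construction has three steps.

**Step 1: Contrasts.** Put $h(\phi,\vartheta)=\operatorname{cov}_\phi\{y_{S_1},e(\vartheta)^T\mathbf Y\}$. Fix a finite $r_1/4$-net of $\Theta\times\Theta$ in the maximum norm. Let $V$ be the span of the columns of $X_{S_1}$ and the Taylor coefficients of $h$, of total degree at most $\lceil2\log_2N\rceil$, at the net points. Let the $M=|S_1|-\dim V$ columns of $K$ be an orthonormal basis of $V^\perp$, and set
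$$z=M^{-1/2}K^Ty_{S_1},\qquad \Omega(\phi)=K^T\Sigma_{S_1}(\phi)K.$$
Under $\phi$, the vector $z$ is centered normal with covariance $\Omega(\phi)/M$. Given $z$, the error $e(\vartheta)^T\mathbf Y$ is normal with mean $b(\phi,\vartheta)^Tz$ and variance $s^2(\phi,\vartheta)$, where
$$b=M^{1/2}\Omega(\phi)^{-1}K^Th,\qquad s^2=e(\vartheta)^T\Sigma(\phi)e(\vartheta)-h^TK\Omega(\phi)^{-1}K^Th.$$

**Step 2: Estimation.** Let $\hat\phi=\hat\phi(z)$ minimize
$$Q(\phi,z)=z^T\Omega(\phi)^{-1}z+M^{-1}\log\det\Omega(\phi)$$
over $\Theta$. Define $\hat\mu=w(\hat\phi)^Ty+b(\hat\phi,\hat\phi)^Tz$ and $\hat s=s(\hat\phi,\hat\phi)$. Then $P_\phi\{Y_0\le\hat\mu+\hat s\Phi^{-1}(a)\mid z\}$ equals
$$H(a;\phi,z)=\Phi\left[\frac{\hat s\,\Phi^{-1}(a)+\{b(\hat\phi,\hat\phi)-b(\phi,\hat\phi)\}^Tz}{s(\phi,\hat\phi)}\right].\tag{2.3}$$
In particular, $H(a;\hat\phi,z)=a$.

**Step 3: Correction.** Let $\psi=-\nabla_\phi Q$. For a function $g(\phi,z)$, define the divided differences
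$$\Delta_jg=\frac{g(\phi_1,\ldots,\phi_j,\hat\phi_{j+1},\ldots,\hat\phi_q,z)-g(\phi_1,\ldots,\phi_{j-1},\hat\phi_j,\ldots,\hat\phi_q,z)}{\phi_j-\hat\phi_j},$$
extended by continuity. Set $W_{ij}=\Delta_j\psi_i$ and $v=(W^T)^{-1}\Delta g$. When $\psi(\hat\phi,z)=0$, telescoping gives
$$\psi=W(\phi-\hat\phi),\qquad g(\phi,z)-g(\hat\phi,z)=\psi^Tv.\tag{2.4}$$
With $\Omega_j=\partial\Omega/\partial\phi_j$, define the linear operator
$$Lg=\sum_{j=1}^q\{\Omega_j(\phi)\Omega(\phi)^{-1}z\}^T\nabla_zv_j,$$
where $\nabla_z$ also acts on $\hat\phi(z)$.

**Definition 1 (Corrected prediction limits).** Starting from $R_0=0$, let
$$a_k(z)=\alpha-R_k(\hat\phi,z),\qquad R_{k+1}=M^{-1}L\{H(a_k(z);\phi,z)+R_k(\phi,z)\}.\tag{2.5}$$
The $k$th prediction limit is $\hat\xi_k(\alpha)=\hat\mu+\hat s\,\Phi^{-1}(a_k)$.

The recursion is local at $(\hat\phi,z)$, with $\hat\phi$ continued as a root of $\psi$, and involves no unknown parameter. It is defined whenever $\hat\phi$ is an interior point with nonsingular Hessian and the preceding $a_j$ lie in $(0,1)$. If it is undefined, or if $|a_k-\alpha|>\alpha_0/2$, we use $\alpha$ in place of $a_k$.

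Differentiation along a linear vector field maps linear and quadratic forms in $z$ to forms of the same kind. For fixed $k$, therefore, $a_k$ depends on a fixed number of such forms, traces, and derivatives of $s$. Step 1 needs one factorization per subsample and net point, followed by polylogarithmically many matrix-vector operations. For fixed $k$ and $U$, the cost is thus $O(N^3)$, apart from minimizing $Q$ and evaluating derivatives of the covariance function.

## 3. Theoretical properties and comparisons

The positive constants $c$ and $C$ depend only on $p,q,\Theta,\Theta_0,\alpha_0$, the constants in the conditions, and, where (A4) is used, $d$. They do not depend on $n,N,U,k,\beta$, or $\phi_0$. We call an integer $k\ge0$ *admissible* if $C(k+1)\le N/2$, and write
$$\varepsilon_k=\Big\{\frac{C(k+1)}{N}\Big\}^{k+1}+Ce^{-cN}.$$
For fixed $k$, $\varepsilon_k=O(N^{-k-1})$. For the largest admissible $k$, $\varepsilon_k$ is exponentially small in $N$.

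We begin with an expansion of predictive functions to all orders. It plays the role of the third-order expansion of He and Hung (2022), although it is taken under the law of the responses, whereas theirs is taken under the resampling law.

**Theorem 1.** *Assume (A1)–(A3). There are constants $r,\eta,c,C>0$ such that, for $N\ge C$ and each $\phi_0\in\Theta_0$, some compact set $G\subset\mathbb R^M$ with $P(z\notin G)\le Ce^{-cN}$ has the following property. If $g$ is holomorphic and $|g|\le1$ on*
$$\{\phi\in\mathbb C^q:\max_j|\phi_j-\phi_{0j}|<r\}\times\{z\in\mathbb C^M:\operatorname{dist}(z,G)<\eta\},$$
*then, for every admissible $k$,*
$$\Big|E\Big[1_G(z)\Big\{g(\phi_0,z)-\sum_{j=0}^kM^{-j}(L^jg)(\hat\phi,z)\Big\}\Big]\Big|\le\varepsilon_k.$$

Recursion (2.5) is a nonlinear form of this expansion. It leads to our main result.

**Theorem 2.** *Assume (A1)–(A3). The following hold for every admissible $k$, every $\beta$, every $\phi_0\in\Theta_0$, and every $\alpha\in[\alpha_0,1-\alpha_0]$.*

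*(i) The error $Y_0-\hat\mu$ is symmetric about zero, $E(Y_0-\hat\mu)=0$, and $E(\hat\mu-\mu^*)^2\le C/N$.*

*(ii) The coverage satisfies*
$$\big|P\{Y_0\le\hat\xi_k(\alpha)\}-\alpha\big|\le\varepsilon_k.$$
*When $z\in G$, the function $\hat\xi_k$ is strictly increasing on $[\alpha_0,1-\alpha_0]$.*

*(iii) If (A4) also holds and the subsamples are anchored at radius $\ell$, then*
$$E\{\hat\xi_k(\alpha)-\xi_n(\alpha)\}^2\le C(N^{-1}+e^{-c\ell}),\qquad E(Y_0-\hat\mu)^2\le s_n^2+C(N^{-1}+e^{-c\ell}).$$

Two-sided intervals formed from these limits have coverage error $O(\varepsilon_k)$. If $N\ge n^\gamma$ for some $\gamma>0$, then a fixed number of corrections makes the error smaller than any prescribed power of $1/n$. Taking $\ell=c^{-1}\log N$ in (iii) adds only $O(\log^dN)$ runs to each subsample.

The next theorem shows that the exponential order is sharp. The use of analytic continuation to obstruct exact inference is in the spirit of Linnik (1968).

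**Theorem 3.** *Let $\beta=0$, and let the covariance at lag $t$ be*
$$\sigma^2\cos(\theta t_1)\exp\Big(-\sum_j|t_j|\Big),\qquad(\sigma^2,\theta)\in\Theta=[1/2,2]\times[\pi/6,\pi/3].$$
*Let $\Theta_0$ be a neighborhood of $\phi_*=(1,\pi/4)$. Suppose that $x_1,\ldots,x_n$ are distinct points of $\mathbb Z^d$ that include the origin, and that $x_0=(1/2,0,\ldots,0)$. For $\alpha\in(0,1)\setminus\{1/2\}$, there are $c,C>0$, depending only on $\alpha,d,\Theta_0$, with the following property. For every nonempty $S$, every possibly randomized statistic $\xi$ based on $y_S$ with $E_{\phi_*}|\xi-\xi_n(\alpha)|\le c$ satisfies*
$$\sup_{\phi\in\Theta_0}|P_\phi(Y_0\le\xi)-\alpha|\ge e^{-C|S|}.$$

Section 4.1 shows that this model satisfies our conditions for block subsamples of a grid. In this model, the best worst-case coverage error among limits that use $O(N)$ observations and approach the oracle therefore lies between $e^{-CN}$ and $Ce^{-cN}$.

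Finally, we return to the unmodified methods (2.2). Let $\mu_u=\lambda_{S_u}(\phi_0)^Ty$ and $\tau_u^2=E(Y_0-\mu_u)^2$. Let $F_1^\circ$ and $F_2^\circ$ be the known-covariance versions of (2.2), in which $(\mu_u,\tau_u)$ replaces $(\tilde\mu_u,\tilde\sigma_u)$. Put
$$\delta^2=\max_u\tau_u^{-2}E\{(\tilde\mu_u-\mu_u)^2+(\tilde\sigma_u-\tau_u)^2\}.$$

**Theorem 4.** *Assume only that $\Sigma$ is continuous and positive definite on $\Theta$, and that each $X_{S_u}$ has full column rank. The following hold for all $n$ and $U$, and for $j=1,2$.*

*(i) $E(Y_0-\mu^*)=0$.*

*(ii) For $0<\alpha\le1/2$, both $P\{F_j^\circ(Y_0)<\alpha\}$ and $P\{F_j^\circ(Y_0)>1-\alpha\}$ are at most $\alpha$.*

*(iii) For $0<\alpha<1/2$, the same probabilities for $F_j$ are at most $\alpha+A\delta^{2/3}/(1-2\alpha)$, where $A$ is an absolute constant. Under (A1)–(A4), $\delta^2\le C/N$.*

*(iv) Under (A1)–(A3), if each run belongs to at most a fraction $\bar\pi$ of the subsamples, then $E(Y_0-\mu^*)^2\ge\operatorname{var}(Y_0)-C(\bar\pi^{1/2}+N^{-1/2})$.*

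Part (i) follows from the symmetry argument of Kackar and Harville (1981). It also applies to the full-data plug-in predictor, so the expectation that tends to zero in Theorem 2(i) of He and Hung (2022) is exactly zero.

For the mixture $F_1^\circ$, general results give overdispersion (Gneiting and Ranjan (2013)) and the tail bound $2\alpha$ (Rüschendorf (1982), Vovk and Wang (2020)). Part (ii) removes the factor of two, without any asymptotic framework.

Part (iv) explains the need for anchoring. Averaging over all LHDs without anchoring gives $\bar\pi=m^{1-d}$. When this fraction is small and $N$ is large, $\mu^*$ gains little over the trend alone.

## 4. Examples

### 4.1 Exponential covariance functions

Consider the covariance $\sigma^2\exp(-\sum_j|t_j|/\theta_j)$ used by He and Hung (2022), with $\Theta$ a compact box in $(0,\infty)^{d+1}$. Let the sites $x_0,\ldots,x_n$ be at least $\zeta$ apart in the maximum norm.

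Exponential decay persists for nearby complex parameters. This gives (A4) and, through row sums, the upper bound in (A1). The spectral density is at least $c\prod_j(1+\omega_j^2)^{-1}$. It therefore dominates a positive multiple of the Fourier transform of $\prod_j(1-|t_j|/\zeta)_+$, a kernel whose matrix on the sites is the identity. This gives the lower bound in (A1).

Suppose that a fixed fraction of the points of $S$ have $d$ neighbors in $S$, at bounded distance, whose absolute coordinate differences form a matrix with singular values bounded below. The corresponding rows of $\Sigma_S$ determine $\phi$ in a bi-Lipschitz way, which gives the identifiability bound in (A2). This covers grids and small perturbations of grids, provided each block has at least two points per side. Condition (A3) always holds for a constant mean.

In Theorem 3, the matrix of $\exp(-\sum_j|t_j|)$ is a submatrix of a Kronecker product of first-order autoregressive correlation matrices. Its spectrum thus lies in a fixed interval $[c,C]$. Entrywise multiplication by $\cos(\theta t_1)$ averages two unitary conjugations, so these bounds hold for every real $\theta$. Row sums give
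$$\|\Sigma(1,\theta)-\Sigma(1,\operatorname{Re}\theta)\|\le C|\operatorname{Im}\theta|\qquad\text{for }|\operatorname{Im}\theta|\le1/2.\tag{4.1}$$
Hence (A1) and (A4) hold, and (A3) is vacuous when $p=0$. The map $(\sigma^2,\theta)\mapsto(\sigma^2,\sigma^2\cos\theta)$ is bi-Lipschitz on $\Theta$, which gives (A2) for the grid blocks above.

### 4.2 Independent responses

Let $p=0$, $\Sigma=\phi I$, and $|S_1|=N$. Write $x=\Phi^{-1}(\alpha)$ and $t=|z|^2/\phi$. When $\hat\phi$ is interior, $H(\alpha;\phi,z)=\Phi(x\sqrt t)$ and
$$LH=2t\frac{d}{dt}\,\frac{\Phi(x\sqrt t)-\alpha}{t-1}.$$
Evaluating at $t=1$ gives $\Phi^{-1}(a_1)=x+(x^3+x)/(4N)+O(N^{-2})$. This agrees with the classical expansion of the Student quantile, which is exact in this model.

## 5. Conclusion

Under (A1)–(A3), design-based subsamples support exactly unbiased GP prediction with exponentially small coverage error. With (A4) and anchoring, the limits also approach the full-data oracle.

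Several questions remain. The $O(N^3)$ cost is for fixed $k$, and we claim no polynomial bound when $k$ is proportional to $N$. The constants are not optimized, and the choice of $k$ in small samples needs numerical study. Finally, (A1) excludes noise-free fixed-domain asymptotics, although the general bounds in Theorem 4(i)–(iii) still apply there.

## Supplementary Material

### Appendix A: Preliminary lemmas

Conditions (A1)–(A3) are in force in Appendices A and B, and $N$ is large. By the choice of $r_1$, every compression of $\Sigma_S(\phi)$ to a real subspace has an inverse of norm at most $2/c_0$ on $\Theta(r_1)$. By (2.1), the functions $\lambda_{S_u},w,e,h,\Omega^{-1}$, and $s^2$ are holomorphic and bounded by $C$ there. Their derivatives are bounded on smaller neighborhoods. For arguments in $\Theta$, we have $s^2(\phi,\vartheta)\ge\operatorname{var}_\phi(Y_0\mid y)\ge c_0$.

Let $\mathcal P$ be the polydisc of radius $r$ about $\phi_0$, and let $\mathcal Z_t=\{z\in\mathbb C^M:\operatorname{dist}(z,G)<t\}$. Write $\|g\|_t=\sup_{\mathcal P\times\mathcal Z_t}|g|$.

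**Lemma 1.** *(a) $N/2\le M\le C_0N$. On $\Theta(r_1/4)^2$, $|K^Th|\le C/N$ and $|b|\le CN^{-1/2}$.*

*(b) One can choose $r$, $\eta$, and a compact $G\subset\{|z|\le C\}$ with $P(z\notin G)\le Ce^{-cN}$ such that the following hold. For $z\in\mathcal Z_\eta$, $\psi(\cdot,z)$ has exactly one zero in $\mathcal P$. This zero is holomorphic in $z$, is within $r/2$ of $\phi_0$ in each coordinate, and equals $\hat\phi$ for real $z$. Moreover, $\|W^{-1}\|\le C$ on $\mathcal P\times\mathcal Z_\eta$, and $\operatorname{Re}s^2\ge c_0/2$ on $\mathcal P^2$.*

*(c) $E|\hat\phi-\phi_0|^4\le CN^{-2}$, and $E|\tilde\phi_u-\phi_0|^4\le CN^{-2}$ for each $u$.*

*Proof.* (a) Let $J=\lceil2\log_2N\rceil$. Then $\dim V\le p+CJ^{2q}=o(N)$. Each point of $\Theta(r_1/4)^2$ is within $r_1/2$ of a net point. By Cauchy's estimate, the Taylor remainder of $h$ there is at most $C\sum_{j>J}j^{2q-1}2^{-j}\le C/N$. The Taylor polynomial is annihilated by $K^T$, which proves (a).

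(b) Let $B=\Sigma_{S_1}(\phi)-\Sigma_{S_1}(\phi_0)$ for $\phi\in\Theta$, so that $\|B\|\le C|\phi-\phi_0|$. In an orthonormal basis adapted to $V$, compression deletes $\dim V$ rows and columns. Hence, by (A2),
$$\|K^TBK\|_F^2\ge\|B\|_F^2-2\dim V\,\|B\|^2\ge cN|\phi-\phi_0|^2.$$
Let $\bar Q=EQ$. The eigenvalues $\kappa_i$ of $\Omega(\phi)^{-1}\Omega(\phi_0)$ lie in $[c_0/C_0,C_0/c_0]$, so
$$\bar Q(\phi)-\bar Q(\phi_0)=\frac1M\sum_i(\kappa_i-1-\log\kappa_i)\ge\frac cM\|K^TBK\|_F^2\ge c|\phi-\phi_0|^2.\tag{A.1}$$
In particular, $\nabla\bar Q(\phi_0)=0$ and $I_0=\nabla^2\bar Q(\phi_0)\succeq cI$.

For $\eta\in(0,1)$, define
$$G=\Big\{z\in\mathbb R^M:|z|^2\le2C_0,\ \sup_{\phi\in\Theta(r_1/2)}|Q(\phi,z)-\bar Q(\phi)|\le\eta\Big\}.$$
When $|z|^2\le2C_0$, the function $Q-\bar Q$ is $C$-Lipschitz in $\phi$. It therefore suffices to bound it by $\eta/2$ on a net whose size does not depend on $N$. At each net point, its real and imaginary parts have the form $M^{-1}\sum_{i\le M}d_i(\chi_i^2-1)$, with $|d_i|\le C$ and independent standard normal $\chi_i$. So does $|z|^2-E|z|^2$, and $E|z|^2\le C_0$. Bernstein's inequality gives $P(z\notin G)\le Ce^{-cN}$ for each fixed $\eta$.

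In the rest of (b), the constants do not depend on $r$ or $\eta$. For $z\in\mathcal Z_\eta$, we have $|Q-\bar Q|\le C\eta$ on $\Theta(r_1/2)$. For $r<r_1/4$, Cauchy's estimate then gives
$$|\psi(\phi_0,z)|\le C\eta,\qquad \|\nabla_\phi^2Q-I_0\|\le C(r+\eta)\quad\text{on }\overline{\mathcal P}.$$
Choose $r$ small, so that in particular the real points of $\overline{\mathcal P}$ are interior to $\Theta$ and $\operatorname{Re}s^2\ge c_0/2$ on $\mathcal P^2$. Then choose $\eta$ small relative to $r^2$.

The map $\phi\mapsto\phi+I_0^{-1}\psi(\phi,z)$ is now a $1/2$-contraction on $\overline{\mathcal P}$ in the maximum norm, and it moves $\phi_0$ by at most $r/4$. It has a unique fixed point, which is within $r/2$ of $\phi_0$ and is holomorphic in $z$ by the implicit function theorem. For real $z$, (A.1) places every minimizer of $Q$ within $C\sqrt\eta<r$ of $\phi_0$, so the minimizer is this fixed point.

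Each entry of $W$ is an average of the corresponding entry of $-\nabla_\phi^2Q$ over a segment in $\mathcal P$. Thus $\|W+I_0\|\le C(r+\eta)$, which bounds $W^{-1}$.

(c) On $G$, (2.4) gives $|\hat\phi-\phi_0|\le C|\psi(\phi_0,z)|$. The coordinates of $\psi(\phi_0,z)$ are centered quadratic forms of the kind above, with fourth moments $O(N^{-2})$. Off $G$, use the compactness of $\Theta$.

For the MLE on $S=S_u$, repeat (b) with $K=K_S$; the argument used only $\dim V=o(N)$. Let the columns of $O$ be an orthonormal basis of the range of $X_S$. The profile likelihood criterion is $Q-M^{-1}\log\det(O^T\Sigma_S^{-1}O)$. The last matrix is $p\times p$, so the extra term and its gradient are $O(N^{-1})$. On $G$, it follows that $\tilde\phi_u\in\mathcal P$ and $|\psi(\tilde\phi_u,z)|\le C/N$. By (2.4), $\tilde\phi_u$ is within $C/N$ of the minimizer of $Q$. ∎

From now on, $\hat\phi(z)$ also denotes the holomorphic extension in Lemma 1(b).

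**Lemma 2.** *(a) If $g$ is holomorphic on $\mathcal P\times\mathcal Z_t$ and $0<\rho<t\le\eta$, then $\|Lg\|_{t-\rho}\le C\rho^{-1}\|g\|_t$.*

*(b) If $g$ is bounded and holomorphic on $\mathcal P\times\mathcal Z_{\eta/2}$, then*
$$\big|E\big[1_G\{g(\phi_0,z)-g(\hat\phi,z)-M^{-1}Lg(\phi_0,z)\}\big]\big|\le Ce^{-cN}\|g\|_{\eta/2}.$$

*Proof.* (a) The function $\Delta_jg$ is holomorphic, being an average of $\partial g/\partial\phi_j$. As $\phi_j$ approaches the boundary of its disc, $\liminf|\phi_j-\hat\phi_j|\ge r/2$. The maximum principle gives $\|\Delta_jg\|_t\le4\|g\|_t/r$. Hence $\|v_j\|_t\le C\|g\|_t$, with no loss of domain.

The direction $\Omega_j\Omega^{-1}z$ has length at most $C$. Cauchy's estimate on the complex line through $z$ in this direction proves (a). The constant does not depend on the dimension $M$.

(b) Evaluate all functions at $\phi_0$. Since $\psi_j=z^T\Omega^{-1}\Omega_j\Omega^{-1}z-M^{-1}\operatorname{tr}(\Omega^{-1}\Omega_j)$, Gaussian integration by parts gives
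$$E(\psi_jT)=M^{-1}E\{(\Omega_j\Omega^{-1}z)^T\nabla T\}$$
for every compactly supported Lipschitz function $T$ on $\mathbb R^M$. Take $T=\chi v_j$, where $\chi(z)=\{1-5\operatorname{dist}(z,G)/\eta\}_+$. Summing over $j$ and using (2.4), we obtain
$$E\big[\chi\{g(\phi_0,z)-g(\hat\phi,z)-M^{-1}Lg\}\big]=M^{-1}\sum_jE\{v_j(\Omega_j\Omega^{-1}z)^T\nabla\chi\}.$$
The gradient of $\chi$ is bounded and vanishes almost everywhere on $G$. The right side is therefore at most $C\|g\|_{\eta/2}P(z\notin G)$ in modulus. By (a), the expression in braces on the left is bounded by $C\|g\|_{\eta/2}$ on $\mathcal Z_{\eta/4}$. Replacing $\chi$ by $1_G$ thus causes an error of the same size. ∎

**Lemma 3.** *(a) Each of $E(\tilde\mu_u-\mu_u)^2$, $E\{\mu^*-w(\phi_0)^Ty\}^2$, and $E\{\hat\mu-w(\phi_0)^Ty\}^2$ is at most $C/N$.*

*(b) Assume also (A4). If $S'\supset S_u$ and all sites in $S'\setminus S_u$ are farther than $\ell\in[0,\infty]$ from $x_0$, then*
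$$0\le\tau_u^2-\operatorname{var}(Y_0\mid y_{S'})\le C(N^{-1}+e^{-c\ell}).$$

*Proof.* (a) The function $T(\phi)=\{\lambda_{S_u}(\phi)-\lambda_{S_u}(\phi_0)\}^Ty$ is holomorphic and centered Gaussian, with $E|T(\phi)|^4\le C$ on $\Theta(r_1)$. The Cauchy and mean value formulas give $\sup_\Theta|\nabla T|\le C\int_{\Theta(r_1)}|T|$, so this supremum has a bounded fourth moment. By the convexity of $\Theta$, Lemma 1(c), and the Cauchy–Schwarz inequality, $ET(\hat\phi)^2$ and $ET(\tilde\phi_u)^2$ are at most $C/N$. Now average over $u$, and use $|b|\le CN^{-1/2}$ and $E|z|^2\le C_0$.

(b) We use the conjugation argument of Combes and Thomas (1973). Let $\lambda=\Sigma_{S'}^{-1}\gamma_{S'}$ and $D=\operatorname{diag}(e^{\kappa|x_i-x_0|})$. By (A4), for $0<\kappa\le c_0/2$, the absolute row and column sums of $D\Sigma_{S'}D^{-1}-\Sigma_{S'}$ are at most $C\kappa$, and $|D\gamma_{S'}|\le C$. For a small fixed $\kappa$, therefore,
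$$|D\lambda|=|(D\Sigma_{S'}D^{-1})^{-1}D\gamma_{S'}|\le C.$$
Consequently $\sum_i|\lambda_i|\le C$, and the part of $\lambda$ outside $S=S_u$ has norm at most $Ce^{-\kappa\ell}$.

The weights
$$\lambda'=\lambda|_S+X_S(X_S^TX_S)^{-1}\{f(x_0)-X_S^T\lambda|_S\}$$
define an unbiased predictor based on $S$. By (A3), $|\lambda'-\lambda|\le C(e^{-\kappa\ell}+N^{-1/2})$. The mean squared error of this predictor is $\operatorname{var}(Y_0\mid y_{S'})+(\lambda'-\lambda)^T\Sigma_{S'}(\lambda'-\lambda)$, and it is at least $\tau_u^2$. The lower bound in (b) is the optimality of the conditional mean. ∎

### Appendix B: Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Put $g_j=M^{-j}L^jg$. Apply Lemma 2(a) repeatedly with $\rho=\eta/\{2(k+1)\}$. For admissible $k$ and $j\le k+1$, this gives
$$\|g_j\|_{\eta/2}\le\{C(k+1)/N\}^j\le2^{-j}.$$
Apply Lemma 2(b) to $g_0,\ldots,g_k$ and add. The terms at $\phi_0$ telescope, leaving the remainder $E\{1_Gg_{k+1}(\phi_0,z)\}$ and an error of at most $Ce^{-cN}\sum_j2^{-j}$. ∎

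*Proof of Theorem 2.* (i) Under the reflection $\mathbf Y-E\mathbf Y\mapsto-(\mathbf Y-E\mathbf Y)$, the vector $z$ changes sign and $\hat\phi$ is unchanged. Hence
$$Y_0-\hat\mu=e(\hat\phi)^T(\mathbf Y-E\mathbf Y)-b(\hat\phi,\hat\phi)^Tz$$
changes sign. It is integrable because $e$ and $b$ are bounded. The last claim follows from Lemma 3(a).

(ii) Let $\mathcal A_t$ be the complex $t$-neighborhood of $[\alpha_0,1-\alpha_0]$. Choose $\epsilon<\alpha_0/2$ such that $\Phi^{-1}$ is holomorphic and bounded on $\mathcal A_{3\epsilon}$. Since $\Phi$ is entire, Lemma 1 shows that $H$ is holomorphic and bounded by $C$ on $\mathcal A_{3\epsilon}\times\mathcal P\times\mathcal Z_\eta$. It is therefore $C$-Lipschitz in $a\in\mathcal A_{2\epsilon}$.

We run (2.5) for $\alpha\in\mathcal A_\epsilon$, using the radii
$$t_j=\frac{3\eta}4-\frac{(j-1)\eta}{4(k+1)}>\frac\eta2,\qquad 1\le j\le k+1.$$
Lemma 2(a) with $\rho=\eta/4$ gives $\|R_1\|_{t_1}\le C_1/N$.

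Suppose that $1\le j\le k$ and that $R_0,\ldots,R_j$ are holomorphic with $\|R_i\|_{t_j}\le\epsilon/2$. Because $\hat\phi(z)\in\mathcal P$, the functions $a_j$ and $a_{j-1}$ map $\mathcal Z_{t_j}$ into $\mathcal A_{2\epsilon}$, and they differ by at most $\|R_j-R_{j-1}\|_{t_j}$. By linearity,
$$R_{j+1}-R_j=M^{-1}L\{H(a_j;\cdot)-H(a_{j-1};\cdot)+R_j-R_{j-1}\}.$$
Lemma 2(a) now gives
$$\|R_{j+1}-R_j\|_{t_{j+1}}\le\frac{C_2(k+1)}N\|R_j-R_{j-1}\|_{t_j}.$$
Take the constant in the definition of admissibility so large that $C_2(k+1)/N\le1/2$ and $2C_1/N\le\epsilon/2$. Summing the geometric series closes the induction, and yields
$$\max_{j\le k+1}\|R_j\|_{\eta/2}\le\frac{2C_1}N,\qquad \|R_{k+1}-R_k\|_{\eta/2}\le\frac{C_1}N\Big\{\frac{C_2(k+1)}N\Big\}^k.\tag{B.1}$$

Now let $\alpha\in[\alpha_0,1-\alpha_0]$. On $G$, the recursion is defined and $|a_k-\alpha|\le\epsilon/2$, so the fallback rule after Definition 1 is not used. Put $g=H(a_k;\cdot)+R_k$. By construction,
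$$g(\hat\phi,z)=a_k+R_k(\hat\phi,z)=\alpha,\qquad M^{-1}Lg=R_{k+1}.$$
Lemma 2(b) therefore gives
$$\big|E[1_G\{H(a_k;\phi_0,z)-\alpha\}]\big|\le\|R_{k+1}-R_k\|_{\eta/2}+Ce^{-cN}.$$
Since $a_k$ is a function of $z$, (2.3) identifies $H(a_k;\phi_0,z)$ as the coverage given $z$. The complement of $G$ contributes at most $Ce^{-cN}$. Together with (B.1), this proves the coverage bound.

For $z\in G$, the function $a_k-\alpha$ is holomorphic in $\alpha\in\mathcal A_\epsilon$ and bounded by $\epsilon/2$. Cauchy's estimate gives $\partial a_k/\partial\alpha\ge1/2$ on $[\alpha_0,1-\alpha_0]$, which proves monotonicity.

(iii) Let $\tau^2=E\{Y_0-w(\phi_0)^Ty\}^2$. By convexity, $\tau^2\le U^{-1}\sum_u\tau_u^2$. Lemma 3(b) with $S'=\{1,\ldots,n\}$ gives
$$(\tau-s_n)^2\le\tau^2-s_n^2=E\{w(\phi_0)^Ty-\mu_n\}^2\le C(N^{-1}+e^{-c\ell}).$$
By Lemma 3(a), the same bound holds for $E(\hat\mu-\mu_n)^2=E(Y_0-\hat\mu)^2-s_n^2$.

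Next, $s^2$ is Lipschitz and bounded below on $\Theta^2$, and $|s^2(\phi_0,\phi_0)-\tau^2|\le CN^{-2}$ by Lemma 1(a). Thus Lemma 1(c) gives $E(\hat s-\tau)^2\le C/N$. Finally, $|\Phi^{-1}(a_k)-\Phi^{-1}(\alpha)|$ is at most $C/N$ on $G$ by (B.1), and at most $C$ elsewhere by the fallback rule. Since $\hat s\le C$, these bounds prove (iii). ∎

### Appendix C: Proof of Theorem 3

Fix $\sigma^2=1$, and define $T(\theta)=P_\theta(Y_0\le\xi)-\alpha$ for all real $\theta$. Let $\Gamma(\theta)$ be the covariance matrix of $(Y_0,y_S)$. By (4.1), on a strip $|\operatorname{Im}\theta|<r'$ of fixed width,
$$\|\Gamma(\theta)^{-1}\|\le C,\qquad \operatorname{Re}\{x^T\Gamma(\theta)^{-1}x\}\ge c|x|^2\quad\text{for real }x.$$
The Gaussian density therefore extends holomorphically to the strip, with modulus at most $C^{|S|+1}e^{-c|x|^2/2}$. Hence $T$ is holomorphic there, and $|T|\le e^{C|S|}$.

Put $\theta_1=\pi/4+2\pi$. Adding $2\pi$ to $\theta$ preserves $\cos(\theta t_1)$ for integer $t_1$ and reverses its sign for $t_1\in\mathbb Z+1/2$. So the law of $(Y_0,y)$ under $\theta_1$ is that of $(-Y_0,y)$ under $\phi_*$.

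Under $\phi_*$, we have $c\le s_n\le1$. Since the origin is observed, $\nu=\operatorname{var}(\mu_n)\ge e^{-1}\cos^2(\pi/8)$. The variable $-Y_0-\mu_n$ is centered normal with variance $s_n^2+4\nu$, so
$$P_{\phi_*}\{-Y_0\le\xi_n(\alpha)\}=\Phi\Big\{\frac{s_n\Phi^{-1}(\alpha)}{(s_n^2+4\nu)^{1/2}}\Big\}.$$
Because $\alpha\ne1/2$, this differs from $\alpha$ by at least a constant $c_1>0$. The conditional density of $Y_0$ given $y$ is bounded, so replacing $\xi_n(\alpha)$ by $\xi$ changes the probability by at most $CE_{\phi_*}|\xi-\xi_n(\alpha)|$. If the constant $c$ in the theorem is small, then $|T(\theta_1)|\ge c_1/2$.

Choose a nondegenerate closed interval $\mathcal I$ with $\{1\}\times\mathcal I\subset\Theta_0$. Let $\omega>0$ be the harmonic measure of $\mathcal I$ at $\theta_1$, in the strip slit along $\mathcal I$. It does not depend on $S$. The two-constants theorem, which is the maximum principle for the subharmonic function $\log|T|$, gives
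$$c_1/2\le\Big(\sup_{\mathcal I}|T|\Big)^\omega e^{C|S|(1-\omega)}.$$
Rearranging proves the theorem. ∎

### Appendix D: Proof of Theorem 4

(i) Each profile likelihood is unchanged when $\mathbf Y$ is reflected about its mean, and so is $\tilde\phi_u$. The weights $\lambda_{S_u}(\phi)$ reproduce the trend and are bounded on $\Theta$. Thus $Y_0-\mu^*$ is integrable and changes sign under the reflection.

(ii) The error $Y_0-U^{-1}\sum_u\mu_u$ is centered normal with variance at most $U^{-1}\sum_u\tau_u^2$. This proves the claim for $F_2^\circ$.

For $F_1^\circ$, write $(Y_0-\mu_u)/\tau_u=\nu_u^T\mathcal G$, where $\mathcal G$ is a standard Gaussian vector and $|\nu_u|=1$. Then $F_1^\circ(Y_0)=\Psi(\mathcal G)$, where $\Psi(x)=U^{-1}\sum_u\Phi(\nu_u^Tx)$. The function $\mathcal J=\Phi'\circ\Phi^{-1}$ is concave, since $\mathcal J''=-1/\mathcal J$. Hence
$$|\nabla\Psi(x)|\le\frac1U\sum_u\mathcal J\{\Phi(\nu_u^Tx)\}\le\mathcal J\{\Psi(x)\}.$$
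This gradient bound is of the type used by Bakry and Ledoux (1996). It shows that $\Phi^{-1}\circ\Psi$ is 1-Lipschitz. This function is also odd, so its value at $\mathcal G$ has median zero.

By Gaussian isoperimetry (Borell (1975)), a 1-Lipschitz function of $\mathcal G$ exceeds its median by more than $t\ge0$ with probability at most $\Phi(-t)$. Apply this to $\pm\Phi^{-1}\circ\Psi$ with $t=-\Phi^{-1}(\alpha)$.

(iii) Two normal distribution functions with means $\mu,\mu'$ and standard deviations $\tau,\tau'$ differ uniformly by at most an absolute constant times $(|\mu'-\mu|+|\tau'-\tau|)/\tau$. This follows by differentiation when $|\tau'-\tau|\le\tau/2$, and is trivial otherwise.

Apply this bound to each component of $F_1$. For $F_2$, apply it together with
$$\Big(\mu^*-\frac1U\sum_u\mu_u\Big)^2+\Big\{\sigma^*-\Big(\frac1U\sum_u\tau_u^2\Big)^{1/2}\Big\}^2\le\frac1U\sum_u\{(\tilde\mu_u-\mu_u)^2+(\tilde\sigma_u-\tau_u)^2\}.$$
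In both cases, $E|F_j(Y_0)-F_j^\circ(Y_0)|^2\le A'\delta^2$ for an absolute constant $A'$.

For $0<t\le1/2-\alpha$, part (ii) and Chebyshev's inequality bound each tail probability by $\alpha+t+A'\delta^2/t^2$. Take $t=\delta^{2/3}$. If this exceeds $1/2-\alpha$, the asserted bound is trivial for $A\ge2$. If $\delta=0$, it is part (ii).

Under (A1)–(A4), the function $\phi\mapsto\operatorname{var}_\phi(Y_0\mid y_{S_u})$ is Lipschitz and bounded below by $c_0$. By Lemma 3(b) with $S'=S_u$, its value at $\phi_0$ is within $C/N$ of $\tau_u^2$. Lemmas 1(c) and 3(a) then give $\delta^2\le C/N$.

(iv) At $\phi_0$, the Cauchy–Schwarz inequality gives $w_i^2\le\bar\pi U^{-1}\sum_u\lambda_{S_u,i}^2$. Hence $|w|^2\le C\bar\pi$, and
$$E(Y_0-w^Ty)^2\ge\operatorname{var}(Y_0)-2C_0|w|\ge\operatorname{var}(Y_0)-C\bar\pi^{1/2}.$$
By Lemma 3(a), replacing $w^Ty$ by $\mu^*$ changes the left side by at most $CN^{-1/2}$. In (iii) and (iv), bounded values of $N$ are covered by enlarging $C$. ∎
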